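\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \x {\mathbf{x}}
\def \w {\mathbf{w}}
\def \s {\mathbf{s}}
\def \bb {\mathbf{b}}
\def \cc {\mathbf{c}}
\def \ee {\mathbf{e}}
\def \U {\mathcal{U}}
\def \Sc {\mathcal{S}}
\def \Dh {\widehat{D}}
\def \KL {\mathrm{KL}}

\title{Optimistic and Horizon-Free Loss Bounds for an Online Isotron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Fix $R \geq 1$, and write $\Omega = \{\w \in \R^d : |\w| \leq R\}$ and $I = [-R-1, R+1]$. Let $\U$ be the set of nondecreasing $1$-Lipschitz functions $u: \R \to [0,1]$ with $u(-R-1) = 0$ and $u(R+1) = 1$. The boundary values are only a normalization, since a link given on $[-R,R]$ can be continued with slope one until it reaches $0$ and $1$. We study online prediction in a single index model where both $\w_* \in \Omega$ and the link $u_* \in \U$ are unknown. In round $t$ the learner sees an input $\x_t$ with $|\x_t| \leq 1$, which may depend on the past in any way. It predicts $p_t \in [0,1]$ and then sees a label $y_t \in [0,1]$. With $\E_t$ denoting expectation given everything that precedes $y_t$, the model is $\E_t[y_t] = \mu_t := u_*(\w_*^{\top}\x_t)$. Define
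\[
D_T = \sum_{t=1}^T (\mu_t - p_t)^2, \qquad \Dh_T = \sum_{t=1}^T (y_t - p_t)^2, \qquad V_T = \sum_{t=1}^T \sigma_t^2,
\]
where $\sigma_t^2 = \E_t[(y_t - \mu_t)^2]$. These are the excess loss, the observed loss, and the loss of the best predictor. We want a polynomial time learner with small $D_T$. In the noiseless (or idealized) problem, $y_t = \mu_t$, so $V_T = 0$ and $D_T = \Dh_T$.

The classical method for this nonconvex problem is the Isotron of \citet{kalai}, which alternates Perceptron steps with isotonic regression on a fixed sample. On noiseless data its mean squared errors, summed over all passes, are at most $R^2$, in analogy with the Perceptron mistake bound. Kalai and Sastry asked for an online variant (see \citealp[Section 6.5]{rakhlin}). \citet{rakhlin} proved that regret $\widetilde{O}(\sqrt{T})$ is possible, without an efficient algorithm. For $T$ i.i.d.\ examples, \citet{kakade} obtained a dimension-free excess risk of $\widetilde{O}(T^{-1/4})$, and \citet{hu} obtained $\widetilde{O}(T^{-1/2})$ for bi-Lipschitz links. \citet{gollakota} connected the problem to calibration and omniprediction. The best efficient online guarantee that we know in the literature comes by this route from \citet{okoroafor}, whose bounds imply, for binary labels,
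\[
\E[D_T] = O\left(R\sqrt{T\ln T}\right).
\]

This falls short of a Perceptron bound in two ways. The first is that it ignores the noise level, whereas for a known smooth convex loss the factor $\sqrt{T}$ can be replaced by the square root of the optimal loss \citep{srebro}. The second is that it grows with the horizon even on noiseless data, where the total loss ought to be finite. We remove the first defect with the method of \citet{jin}: bound squared gradients by the loss, apply Bernstein's inequality for martingales, and set the step size from the observed loss in doubling epochs. This gives $D_T = O(R\sqrt{V_T\ln T} + R^2\ln T)$ with high probability and without knowledge of $V_T$ (Theorem~\ref{thm:noisy}). We remove the second with an implicit update for a smooth nonnegative loss. On noiseless data its total loss is $O(R^2)$ in every dimension and for every horizon (Theorem~\ref{thm:perceptron}), which answers the question of Kalai and Sastry with a bound of the same order as their batch bound. An averaged version has total loss $O(d\ln(1 + R^2/d))$ (Theorem~\ref{thm:dim}), and this is optimal even among learners that know the link and have unlimited time (Theorem~\ref{thm:lower}).

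\medskip

We begin with the dependence on the noise. Assume $T \geq 3$ and put $M = 2R+1 \leq 3R$. The learner keeps a vector $\w_t \in \Omega$ and a probability density $\rho_t$ on $[0,1]$, with distribution function $F_t$. It starts from the zero vector and the uniform density. The density encodes an inverse link
\[
v_t(p) = p - R - 1 + MF_t(p).
\]
This is a continuous bijection from $[0,1]$ to $I$ with slope at least one, so its inverse $u_t$, continued by constants, belongs to $\U$. The learner predicts $p_t = u_t(\w_t^{\top}\x_t)$, computes $e_t = y_t - p_t$, and updates
\begin{equation} \label{eqn:update}
\w_{t+1} = \pi_{\Omega}(\w_t + \eta e_t\x_t), \qquad \rho_{t+1}(q) \propto \rho_t(q)\exp\left(-\beta e_t \mathbf{1}[q \leq p_t]\right),
\end{equation}
where $\pi_{\Omega}$ is the Euclidean projection and $\eta, \beta > 0$. Exponential weights over thresholds on the prediction are also the main tool of \citet{okoroafor}. The continuous form used here resembles probabilistic bisection \citep{horstein}, and learning thresholds together with a direction goes back to \citet{crammer}. The density $\rho_t$ is piecewise constant with at most $t$ pieces. We keep the pieces in a balanced search tree, storing a mass and a pending multiplier for each subtree, so that a round takes $O(d + \ln T)$ arithmetic operations.

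The link $u_*$ may have flat parts, so we compare with an approximate inverse. Choose $-R-1 = a_0 < a_1 < \cdots < a_T = R+1$ with $u_*(a_i) = i/T$, and let $v$ be the piecewise linear function with $v(i/T) = a_i$. The Lipschitz condition gives $a_i - a_{i-1} \geq 1/T$. Hence $\rho = (v' - 1)/M$ is a probability density, and $v(p) = p - R - 1 + MF(p)$ for its distribution function $F$. Since $\rho$ is constant on intervals of length $1/T$, we have $\rho \leq T$, and its relative entropy to the uniform density is at most $\ln T$. Because $\w_t^{\top}\x_t = v_t(p_t)$,
\[
\Delta_t := \w_*^{\top}\x_t - v(p_t) = (\w_* - \w_t)^{\top}\x_t + M\left(F_t(p_t) - F(p_t)\right).
\]
The two updates in (\ref{eqn:update}) control the two terms on the right:
\begin{eqnarray*}
e_t(\w_* - \w_t)^{\top}\x_t & \leq & \frac{|\w_t - \w_*|^2 - |\w_{t+1} - \w_*|^2}{2\eta} + \frac{\eta}{2}e_t^2, \\
e_t\left(F_t(p_t) - F(p_t)\right) & \leq & \frac{\KL(\rho\|\rho_t) - \KL(\rho\|\rho_{t+1})}{\beta} + \frac{\beta}{8}e_t^2.
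\end{eqnarray*}
The second line uses Hoeffding's lemma, by which the logarithm of the normalizing constant in (\ref{eqn:update}) is at most $-\beta e_tF_t(p_t) + \beta^2e_t^2/8$. Both remainders are multiples of the loss $e_t^2$, which is the self-bounding property we need. Summing over any block $P$ of consecutive rounds that begins in the initial state,
\begin{equation} \label{eqn:block}
\sum_{t \in P} e_t\Delta_t \leq \frac{R^2}{2\eta} + \frac{M\ln T}{\beta} + \left(\frac{\eta}{2} + \frac{M\beta}{8}\right)\sum_{t \in P} e_t^2.
\end{equation}

To relate the left side to $D_T$, we use the inequality behind the analysis of the Isotron, namely $(u_*(z) - u_*(z'))(z - z') \geq (u_*(z) - u_*(z'))^2$. Let $\tilde{p}_t = u_*(v(p_t))$. By construction $|\tilde{p}_t - p_t| \leq 1/T$ and $|\Delta_t| \leq M$, so
\[
(\mu_t - p_t)\Delta_t \geq (\mu_t - \tilde{p}_t)^2 - \frac{M}{T} \geq (\mu_t - p_t)^2 - \frac{M+2}{T}.
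\]
Write $\xi_t = y_t - \mu_t$, so that $e_t = (\mu_t - p_t) + \xi_t$. Since $M + 2 \leq 5R$, we obtain
\begin{equation} \label{eqn:split}
D_T \leq \sum_{t=1}^T e_t\Delta_t + 5R + \underbrace{\sum_{t=1}^T (-\xi_t\Delta_t)}_{:= A_T}, \qquad
\Dh_T \leq 2D_T + 2V_T + 2\underbrace{\sum_{t=1}^T (\xi_t^2 - \sigma_t^2)}_{:= B_T}.
\end{equation}
The quantity $\Delta_t$ is determined before $y_t$ is drawn. Thus $A_T$ and $B_T$ are martingale sums, and the following result applies to them.

\begin{thm}[\citealp{freedman}] \label{thm:freedman}
Let $X_1, \ldots, X_T$ be martingale differences with $|X_t| \leq 1$, and let $\Sigma^2$ be the sum of their conditional variances. For all $a, \nu > 0$,
\[
\Pr\left[\sum_{t=1}^T X_t \geq a \mbox{ and } \Sigma^2 \leq \nu\right] \leq \exp\left(-\frac{a^2}{2(\nu + a/3)}\right).
\]
\end{thm}

Fix $\delta \in (0,1)$ and let $\tau = \ln\left(2(1 + \lceil\log_2 T\rceil)/\delta\right) \geq 1$. For $a = \sqrt{2\nu\tau} + 2\tau/3$ the right side is at most $e^{-\tau}$. Take a union bound over $\nu = 2^j$, $0 \leq j \leq \lceil\log_2 T\rceil$. The smallest such $\nu$ with $\nu \geq \Sigma^2$ is at most $2\Sigma^2 + 1$. Hence, with probability at least $1 - \delta/2$,
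\begin{equation} \label{eqn:peel}
\sum_{t=1}^T X_t \leq 2\sqrt{\Sigma^2\tau} + 3\tau.
\end{equation}
Both $-\xi_t\Delta_t/M$ and $\xi_t^2 - \sigma_t^2$ are bounded by one in absolute value and have conditional variance at most $\sigma_t^2$. So, with probability at least $1 - \delta$,
\begin{equation} \label{eqn:AB}
A_T \leq 6R\sqrt{V_T\tau} + 9R\tau, \qquad B_T \leq V_T + 4\tau.
\end{equation}

It remains to choose $\eta$ and $\beta$, whose best values depend on the unknown loss. We run epochs $k = 1, 2, \ldots$. Epoch $k$ restarts from the initial state, uses
\[
\eta_k = R\,2^{-k/2}, \qquad \beta_k = 2^{-k/2}\sqrt{8\ln T},
\]
and ends as soon as its own sum of $e_t^2$ exceeds $2^k - 1$. What doubles is therefore the loss budget, as in \citet{cesa}, and not the length of the epoch. The loss within epoch $k$ is at most $2^k$, so (\ref{eqn:block}) is at most $2^{k/2}(R + M\sqrt{(\ln T)/2})$. The index $m$ of the last epoch satisfies $2^m \leq 2(\Dh_T + 1)$, because either $m = 1$ or epoch $m-1$ was completed. Summing the geometric series gives
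\[
\sum_{t=1}^T e_t\Delta_t \leq 16R\sqrt{(\Dh_T + 1)\ln T}.
\]
On the event (\ref{eqn:AB}), the second inequality in (\ref{eqn:split}) gives $\Dh_T + 1 \leq 2D_T + 4V_T + 9\tau$, and the first then gives
\begin{eqnarray*}
D_T & \leq & 16R\sqrt{2D_T\ln T} + 32R\sqrt{V_T\ln T} + 48R\sqrt{\tau\ln T} + 6R\sqrt{V_T\tau} + 9R\tau + 5R \\
& \leq & \frac{D_T}{2} + 32R\sqrt{V_T\ln T} + 6R\sqrt{V_T\tau} + 285R^2\ln T + 33R\tau.
\end{eqnarray*}
Rearranging proves our first result.

\begin{thm} \label{thm:noisy}
The update (\ref{eqn:update}) with doubling epochs needs only $R$ and $T$ as parameters. With probability at least $1 - \delta$ it satisfies
\[
D_T \leq 64R\sqrt{V_T\ln T} + 12R\sqrt{V_T\tau} + 570R^2\ln T + 66R\tau.
\]
\end{thm}

For i.i.d.\ examples this yields an optimistic risk bound. Let $\sigma^2 = \E[(y - u_*(\w_*^{\top}\x))^2]$ be the optimal risk, and let $\varepsilon(h) = \E[(h(\x) - u_*(\w_*^{\top}\x))^2]$ be the excess risk of $h$. Put $h_t(\x) = u_t(\w_t^{\top}\x)$ and $\widehat{h} = \sum_{t=1}^T h_t/T$. The martingale differences $\varepsilon(h_t) - (\mu_t - p_t)^2$ and $\sigma_t^2 - \sigma^2$ have conditional variances, given the first $t-1$ examples, at most $\varepsilon(h_t)$ and $\sigma^2$. Two more applications of (\ref{eqn:peel}) therefore give $\sum_t \varepsilon(h_t) \leq 2D_T + 10\tau$ and $V_T \leq 2\sigma^2T + 4\tau$. By convexity, with probability at least $1 - 2\delta$,
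\[
\varepsilon(\widehat{h}) \leq \frac{1}{T}\sum_{t=1}^T \varepsilon(h_t) = O\left(R\sigma\sqrt{\frac{\ln(T/\delta)}{T}} + \frac{R^2\ln(T/\delta)}{T}\right).
\]

\medskip

We turn to the dependence on the horizon. On noiseless data Theorem~\ref{thm:noisy} still leaves $R^2\ln T$, because $\rho_t$ has to locate the jumps of the inverse link to precision $1/T$. We avoid this cost by measuring the entropy of the link itself, which is bounded, and by refitting the scores of all past examples in every round. From here until the lower bounds, the labels $y_t \in [0,1]$ are arbitrary. A comparator $(\w, u) \in \R^d \times \U$ is charged
\[
L_T(\w, u) = \sum_{t=1}^T \min\left\{(z - \w^{\top}\x_t)^2 : z \in I,\ u(z) = y_t\right\}.
\]
Each term is a nonnegative smooth convex function of $\w$, and $L_T(\w_*, u_*) = 0$ in the noiseless problem.

Given labels $y_1, \ldots, y_t$ and scores $\s = (s_1, \ldots, s_t) \in I^t$, consider the points $(s_i, y_i)$ together with the two fixed points $(-R-1, 0)$ and $(R+1, 1)$. Let $\Sc_t$ be the polytope of all $\s \in I^t$ such that
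\[
s_i - s_j \geq y_i - y_j \quad \mbox{whenever } y_i > y_j,
\]
where $i$ and $j$ also range over the two fixed points. For $\s \in \Sc_t$, the piecewise linear interpolant $u_{\s}$ of these points, continued by constants, is well defined and belongs to $\U$. Conversely, if $\s \in I^t$ and some $u \in \U$ has $u(s_i) = y_i$ for all $i$, then $\s \in \Sc_t$. Define
\[
H(\s) = \int_I u_{\s}'(z)\ln\left((2R+2)\,u_{\s}'(z)\right)dz.
\]
This is the relative entropy of the density $u_{\s}' \leq 1$ to the uniform density on $I$. Hence
\begin{equation} \label{eqn:range}
0 \leq H(\s) \leq \ln(2R+2),
\end{equation}
however many points there are. We need three further facts.

The first is that $H$ is convex on $\Sc_t$. Let $0 = \lambda_0 < \cdots < \lambda_k = 1$ be the distinct labels, and let $\underline{s}_j$ and $\overline{s}_j$ be the smallest and largest score with label $\lambda_j$. The interpolant is constant on $[\underline{s}_j, \overline{s}_j]$ and rises linearly by $g_j = \lambda_j - \lambda_{j-1}$ on $[\overline{s}_{j-1}, \underline{s}_j]$. Therefore
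\[
H(\s) = \sum_{j=1}^k g_j\ln\frac{(2R+2)\,g_j}{\underline{s}_j - \overline{s}_{j-1}}.
\]
The $g_j$ do not depend on $\s$. Each denominator is a positive concave function of $\s$, and $-\ln$ is convex and decreasing, which proves convexity.

The second is that the interpolant is stable:
\begin{equation} \label{eqn:stable}
\sup_z |u_{\s}(z) - u_{\s'}(z)| \leq |\s - \s'|_{\infty} \qquad \mbox{for } \s, \s' \in \Sc_t.
\end{equation}
Indeed, the level set $\{z \in I : u_{\s}(z) = p\}$ equals $[\underline{s}_j, \overline{s}_j]$ if $p = \lambda_j$. If $\lambda_{j-1} < p < \lambda_j$, it is a single point, a convex combination of $\overline{s}_{j-1}$ and $\underline{s}_j$ with weights that do not depend on $\s$. In both cases its endpoints move by at most $|\s - \s'|_{\infty}$ when $\s$ is replaced by $\s'$. So for each $z \in I$ there is a $z'$ with $u_{\s'}(z') = u_{\s}(z)$ and $|z - z'| \leq |\s - \s'|_{\infty}$. As $u_{\s'}$ is $1$-Lipschitz and the two functions agree outside $I$, (\ref{eqn:stable}) follows.

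The third is that a new point raises $H$ by at least twice its squared interpolation error:
\begin{equation} \label{eqn:gain}
H(\s, z) - H(\s) \geq 2\left(y_t - u_{\s}(z)\right)^2 \qquad \mbox{for } \s \in \Sc_{t-1},\ (\s, z) \in \Sc_t.
\end{equation}
If $z$ is an old score or lies in a flat segment of $u_{\s}$, monotonicity forces $y_t = u_{\s}(z)$, and both sides vanish. Otherwise $z$ is interior to a segment that rises by some $g \in (0,1]$. Suppose that $z$ lies a fraction $\theta$ of the way along this segment, and that $y_t$ lies a fraction $\alpha$ of the way up. Then $y_t - u_{\s}(z) = g(\alpha - \theta)$, and Pinsker's inequality gives
\[
H(\s, z) - H(\s) = g\left(\alpha\ln\frac{\alpha}{\theta} + (1-\alpha)\ln\frac{1-\alpha}{1-\theta}\right) \geq 2g(\alpha - \theta)^2 \geq 2g^2(\alpha - \theta)^2.
\]

We can now describe the second algorithm. For a center $\cc \in \R^d$, let
\begin{equation} \label{eqn:program}
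\Phi_t(\cc) = \min_{\w \in \R^d,\ \s \in \Sc_t} J_t(\w, \s), \qquad J_t(\w, \s) = |\w - \cc|^2 + \sum_{i=1}^t (s_i - \w^{\top}\x_i)^2 + H(\s).
\end{equation}
In round $t$, take the minimizer $(\w, \s)$ of $J_{t-1}$ and predict $p_t(\cc) = u_{\s}(\w^{\top}\x_t)$. The ingredients have precedents. \citet{kimber} charged the errors of linear interpolation in one variable to the growth of an energy, and \citet{li} charged mistakes to the growth of the minimum norm solution. The squared slacks follow \citet{freund}, and $H$ plays the role of the Jacobian term of \citet{box}. What lets us combine them is that $H$ is both bounded and convex in the scores, so the direction and the link can be optimized together.

Let $(\w', (\s', z))$ be the minimizer of $J_t$, where $\s' \in \Sc_{t-1}$ and $z$ is the score of the new example. For $i < t$ write $b_i = s_i - \w^{\top}\x_i$ and $b_i' = s_i' - \w'^{\top}\x_i$. Put $\zeta = z - \w'^{\top}\x_t$ and $r = y_t - u_{\s'}(z)$. In the variables $(\w, \bb)$, the function $J_{t-1}$ is $|\w - \cc|^2 + |\bb|^2$ plus a convex function, on a convex domain. The optimality of $(\w, \s)$ thus implies
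\[
J_{t-1}(\w', \s') \geq \Phi_{t-1}(\cc) + |\w' - \w|^2 + |\bb' - \bb|^2.
\]
Since $\Phi_t(\cc) = J_{t-1}(\w', \s') + \zeta^2 + H(\s', z) - H(\s')$, inequality (\ref{eqn:gain}) gives
\[
\Phi_t(\cc) - \Phi_{t-1}(\cc) \geq |\w' - \w|^2 + |\bb' - \bb|^2 + \zeta^2 + 2r^2.
\]
The same four quantities bound the prediction error. By (\ref{eqn:stable}) and the Lipschitz property of $u_{\s}$,
\begin{eqnarray*}
|y_t - p_t(\cc)| & \leq & |r| + |u_{\s'}(z) - u_{\s}(z)| + |u_{\s}(z) - u_{\s}(\w^{\top}\x_t)| \\
& \leq & |r| + |\s' - \s|_{\infty} + |z - \w^{\top}\x_t| \\
& \leq & |r| + 2|\w' - \w| + |\bb' - \bb| + |\zeta|.
\end{eqnarray*}
The Cauchy--Schwarz inequality, with $\frac{1}{2} + 4 + 1 + 1 \leq 7$, now shows that
\begin{equation} \label{eqn:step}
(y_t - p_t(\cc))^2 \leq 7\left(\Phi_t(\cc) - \Phi_{t-1}(\cc)\right).
\end{equation}
We have $\Phi_0(\cc) = 0$. For any comparator $(\w, u)$, the minimizers in the definition of $L_T(\w, u)$ form a point of $\Sc_T$, so by (\ref{eqn:range})
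\begin{equation} \label{eqn:final}
\Phi_T(\cc) \leq |\w - \cc|^2 + L_T(\w, u) + \ln(2R+2).
\end{equation}
Summing (\ref{eqn:step}) with $\cc = 0$ gives the Perceptron bound.

\begin{thm} \label{thm:perceptron}
For every sequence of examples, every $T$ and every $(\w, u) \in \R^d \times \U$, the predictions $p_t(0)$ satisfy
\[
\Dh_T \leq 7\left(|\w|^2 + L_T(\w, u) + \ln(2R+2)\right).
\]
In the noiseless problem, the loss summed over all rounds is at most $7|\w_*|^2 + 7\ln(2R+2)$.
\end{thm}

An approximate solution of (\ref{eqn:program}) is enough. Minimizing over $\w$ is a ridge regression, and it leaves a Lipschitz convex function of $\s$ on $\Sc_t$. This polytope contains the cube of radius $\min_j g_j/2$ around the point $s_i = (R+1)(y_i - 1/2)$. The ellipsoid method therefore finds a feasible $\epsilon$-minimizer in time polynomial in $\ln(1/\epsilon)$ and the bit length of the data. By strong convexity, its $\w$ and $\bb$ are each within $\sqrt{\epsilon}$ of the exact ones, so by (\ref{eqn:stable}) its prediction is within $3\sqrt{\epsilon}$ of $p_t(\cc)$. With $\epsilon = t^{-4}$ in round $t$, the total loss increases by at most $\sum_t 6/t^2 < 10$.

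When $d$ is smaller than $R^2$, the bound improves if we average over the center, as in the weighted average forecaster \citep{kivinen}. Let $\gamma = R^2/d$, and let $Q_0$ be the centered Gaussian distribution on $\R^d$ with covariance $\gamma$ times the identity. Define
\[
Z_t = \int e^{-\Phi_t(\cc)}\,dQ_0(\cc), \qquad dQ_t = \frac{e^{-\Phi_t}}{Z_t}\,dQ_0, \qquad \bar{p}_t = \int p_t(\cc)\,dQ_{t-1}(\cc).
\]
The centers are weighted by their potentials, which are convex in $\cc$, and not by their losses, which need not be. By (\ref{eqn:step}) and the concavity of $p \mapsto e^{-(y_t - p)^2/7}$ on $[0,1]$,
\[
\frac{Z_t}{Z_{t-1}} \leq \int e^{-(y_t - p_t(\cc))^2/7}\,dQ_{t-1}(\cc) \leq e^{-(y_t - \bar{p}_t)^2/7}.
\]
As $Z_0 = 1$, the total loss is at most $-7\ln Z_T$. For $\w \in \Omega$, a Gaussian integral gives
\[
-\ln\int e^{-|\w - \cc|^2}\,dQ_0(\cc) = \frac{d}{2}\ln(1 + 2\gamma) + \frac{|\w|^2}{1 + 2\gamma} \leq d\ln(1 + 2\gamma),
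\]
where we used $|\w|^2 \leq d\gamma$ and $2\gamma/(1 + 2\gamma) \leq \ln(1 + 2\gamma)$. Also, $\ln(2R+2) \leq 2\ln(1 + 2R^2) \leq 2d\ln(1 + 2\gamma)$. Together with (\ref{eqn:final}), these estimates prove the following.

\begin{thm} \label{thm:dim}
For every sequence of examples, every $T$ and every $(\w, u) \in \Omega \times \U$, the predictions $\bar{p}_t$ satisfy
\[
\Dh_T \leq 21\,d\ln\left(1 + \frac{2R^2}{d}\right) + 7L_T(\w, u).
\]
\end{thm}

This learner has a randomized polynomial time implementation. The function $\Phi_t$ is the Moreau envelope of a convex function, so it is convex with a $2$-Lipschitz gradient, and we can evaluate it as above. The negative log-density of $Q_t$ is thus $(1/\gamma)$-strongly convex and $(1/\gamma + 2)$-smooth. Such a log-concave distribution can be sampled to inverse polynomial accuracy in total variation with polynomially many evaluations of its unnormalized density \citep{lovasz}. Averaging $p_t(\cc)$ over $t^4$ independent samples of accuracy $t^{-2}$ estimates $\bar{p}_t$ with expected error $O(t^{-2})$, which adds $O(1)$ to the expected total loss.

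\medskip

Finally, we check how tight these bounds are. The constructions are standard \citep{maass,cesa,srebro}, and all of them use the known link $u_*(z) = \min\{1, \max\{0, z + 1/2\}\}$. Let $\ee_1, \ldots, \ee_d$ be the standard basis. Note that a label which is a fresh fair bit costs any learner at least $1/4$ in expectation.

First let $k = \min\{d, \lfloor 4R^2\rfloor\}$. Give the first $k$ coordinates of $\w_*$ independent uniform values $\pm 1/2$, set the others to zero, and present $\ee_1, \ldots, \ee_k$. The labels are fair bits, so the expected loss is at least $k/4$. If $R^2 < 512d$, this is at least a constant times $d\ln(1 + 2R^2/d)$.

Next suppose that $R^2 \geq 512d$ and $d \geq 2$, and let $m = \lfloor\log_2(R/\sqrt{2d})\rfloor - 1 \geq 3$. Set the last coordinate of $\w_*$ to $R/\sqrt{2}$, and draw the others independently and uniformly from the odd integers in $(0, 2^{m+1})$. Then $\w_* \in \Omega$. For $i < d$ and an even $j \in (0, 2^{m+1})$, the input $\ee_i/\sqrt{2} - (j/R)\ee_d$ has norm at most one and label $\mathbf{1}[w_{*,i} > j]$. Bisection produces $m$ fair bits from each coordinate. The expected loss is at least $(d-1)m/4$, which is again at least a constant times $d\ln(1 + 2R^2/d)$.

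For noisy labels, let $V \geq R^2$, $k = \lfloor R\sqrt{V}\rfloor$, $m = \lceil\sqrt{V}/R\rceil$ and $\theta = 1/(4\sqrt{m})$. Give $k$ coordinates of $\w_*$ independent uniform values $\pm\theta$, set the others to zero, and present each of the $k$ basis vectors $m$ times with Bernoulli labels. Then $\w_* \in \Omega$ and the total variance is at most $km/4 \leq V$. For one coordinate, the laws of the $m$ labels under the two signs have relative entropy at most $4m\theta^2/(1/4 - \theta^2) \leq 4/3$, and hence total variation distance at most $\sqrt{2/3}$. Every prediction therefore fails to lie strictly on the correct side of $1/2$ with probability at least $(1 - \sqrt{2/3})/2 > 0.09$. It follows that $\E[D_T] \geq 0.09\,km\theta^2 = 0.09\,k/16$. For $V < R^2$ the first construction suffices. In all three cases the remaining rounds are filled with $\x_t = 0$ and $y_t = 1/2$.

\begin{thm} \label{thm:lower}
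There is an absolute constant $c > 0$ such that the following holds for every learner, even a randomized one that knows the link. For $d \geq 2$ and $T$ large enough, some noiseless instance has $\E[D_T] \geq c\,d\ln(1 + 2R^2/d)$. For every $V \geq 0$, and for $d$ and $T$ large enough, some instance with $V_T \leq V$ has $\E[D_T] \geq c\,(R^2 + R\sqrt{V})$.
\end{thm}

For $d \geq 2$, the minimax total loss of the idealized online problem is therefore $\Theta(d\ln(1 + R^2/d))$. It is attained in polynomial time, and not knowing the link costs only a constant factor. Under label noise, Theorem~\ref{thm:noisy} is optimal among dimension-free bounds up to its logarithmic factors, and we do not know whether an efficient learner can avoid them. We make no claim about squared loss regret against arbitrary labels.

\end{document}
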